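\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\zt}{z^{\mathrm{top}}}
\newcommand{\zm}{z^{\mathrm{mid}}}
\newcommand{\zb}{z^{\mathrm{bot}}}
\newcommand{\up}[1]{\dot z^{\mathrm{#1}\uparrow}}
\newcommand{\dn}[1]{\dot z^{\mathrm{#1}\downarrow}}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}

\title{Maximizing directed information to high accuracy in nearly linear time when $|\mathcal Y|\le|\mathcal X|^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Blahut-Arimoto algorithm of Naiss and Permuter converges to the maximum directed information over $n$ uses of a channel. Each iteration passes over a table of $N=(|\mathcal X||\mathcal Y|)^n$ channel probabilities, and their theorem does not bound the number of iterations. For fixed alphabets and output feedback with a fixed delay, we give a randomized algorithm that finds an input distribution within $\epsilon$ of the maximum in $N^{1+\Delta}\log^{O(1)}(N/\epsilon)$ operations on real numbers. Here $\Delta=0$ when $|\mathcal Y|\le|\mathcal X|^2$, which includes every binary channel, and $\Delta\le1/24$ for all alphabets. When $\Delta=0$, the whole maximization costs as much as one Blahut-Arimoto iteration up to logarithmic factors, and at high accuracy this is optimal up to such factors. The proof cuts the problem into a tree of pieces with small boundaries. It then follows a weighted central path by local updates, so that a piece with a boundary of dimension $w$ costs about $w^{5/2}$ operations in total, however many variables it contains.
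\end{abstract}

\begin{IEEEkeywords}
Blahut-Arimoto algorithm, causal conditioning, channels with feedback, directed information, finite state channels, interior point methods, nested dissection.
\end{IEEEkeywords}

\section{Introduction}

The capacity of a memoryless channel is the maximum of $I(X;Y)$ over the input distribution \cite{Shannon}, and the usual way to evaluate it is the Blahut-Arimoto algorithm (BAA) \cite{Blahut,Arimoto}. For channels with memory and feedback, the corresponding quantity is
\begin{equation}
C_n=\frac1n\max_{r(x^n\|y^{n-1})}I(X^n\to Y^n),\label{Cn}
\end{equation}
where $I(X^n\to Y^n)$ is the directed information \cite{Massey,Kramer,PWG}. Naiss and Permuter \cite[Theorem 1]{NP} proved that an alternating maximization converges to $C_n$. Write $a=|\mathcal X|\ge2$, $b=|\mathcal Y|\ge2$ and $N=(ab)^n$. One of their iterations takes $O(n^2N)$ operations, and the theorem gives no rate of convergence.

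In this paper we bound the total work. For fixed $a,b$ and every channel, Theorem \ref{main} solves (\ref{Cn}) to accuracy $\epsilon$, with high probability, in
\begin{equation}
N^{1+\Delta}\log^{O(1)}(N/\epsilon)\ \text{ operations},\qquad
\Delta=\tfrac12(1-\lambda)\max\{0,3\lambda-2\},\qquad \lambda=\frac{\log b}{\log ab}.\label{cost}
\end{equation}
We have $\Delta=0$ for $b\le a^2$, and $\Delta\le1/24$ always. The bound does not depend on the smallest transition probability or on any other condition number. It counts exact operations on real numbers, and the power of the logarithm is large, so the result is an asymptotic one.

There are two difficulties. The first is that the causality constraints form a tree, but the output entropy couples all input sequences that can produce the same output. We handle this by splitting first on the output prefix, and only later on the input prefix. For $a=b$, each of the later pieces has about $w^3$ variables and meets the rest of the problem in about $w$ numbers. The second difficulty is that a standard interior point method would visit such a piece about $w^{3/2}$ times, at a cost of $w^2$ per visit, which exceeds the size of the piece. We choose barrier weights for which about $w^{1/2}$ visits suffice on average, at all levels of the tree together. We also maintain these weights at an amortized cost of about $w^2$ per visit.

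Let us review earlier work on computing capacities. For memoryless channels, the BAA reaches accuracy $\epsilon$ in $O(\log a/\epsilon)$ iterations \cite{Arimoto}. Matz and Duhamel \cite{Matz} and Yu \cite{Yu} gave faster variants. Sutter et al. \cite{Sutter} gave a dual method, whose bound is also proportional to $1/\epsilon$. In 2026, Aguirre and Ostrovskii \cite{AO} showed that, in high dimension, smoothness relative to entropy does not by itself allow a better first-order rate. For channels with feedback, Permuter, Asnani and Weissman \cite{PAW} wrote (\ref{Cn}) as a convex program over a polyhedron. The survey \cite{Survey} describes further methods, including those for special finite state channels. We know of no earlier nearly linear bound for (\ref{Cn}) at high accuracy.

General optimization methods do not give such a bound. A cutting plane method \cite{JLSW} applied to the dual of (\ref{Cn}) makes about $b^n$ passes over the table, which is $N^{3/2}$ operations when $a=b$. The closest work combines interior point methods with nested dissection \cite{LRT}. Dong, Lee and Ye \cite{DLY} treated programs of small treewidth. Dong, Goranci, Li, Sachdeva and Ye \cite{DGLSY} solved linear programs with $m$ variables and separators of exponent $\alpha$ in about $m+m^{1/2+2\alpha}$ operations. Our decomposition for $a=b$ corresponds to $\alpha=1/3$, where that formula gives $N^{7/6}$.

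Our algorithm borrows several ideas. Reducing the number of steps by reweighting the barrier is due to Lee and Sidford \cite{LS}. Controlling stale data with a soft maximum comes from robust interior point methods \cite{CLS,BLSS}. Wave variables and reflection-free ports come from Fettweis \cite{Fettweis}, and Baran and Lahlou \cite{BL} used such variables for asynchronous optimization. Lazy low-rank approximation of a positive definite matrix was used in \cite{JKLPS}, dyadic update schedules in \cite{DLY,LV}, and dynamic matrix formulas in \cite{vdB}. We prove the versions that we need.

Section \ref{pre} fixes the notation. Section \ref{desc} describes the algorithm and its cost, and Section \ref{der} proves the main theorem and a lower bound. Section \ref{ex} applies the result to finite state channels. Appendix \ref{delay} treats delayed feedback, and Appendix \ref{lazyproof} proves the lemma on low-rank updates.

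\section{Preliminaries}\label{pre}

\subsection{Directed information and causal conditioning}

Logarithms are natural. The channel is given as the table $p(y^n\|x^n)=\prod_ip(y_i|x^i,y^{i-1})$. The input is a causally conditioned probability mass function (PMF) $r(x^n\|y^{n-1})=\prod_ir(x_i|x^{i-1},y^{i-1})$. A nonnegative array $r_n(x^n,y^n)$ is such a PMF exactly when there are arrays $r_i(x^i,y^i)$ with
\begin{equation}
r_i\text{ independent of }y_i,\qquad r_{i-1}=\sum_{x_i}r_i\quad(1\le i\le n),\qquad r_0=1.\label{causal}
\end{equation}
The factors are then $r_i/r_{i-1}$, chosen arbitrarily where $r_{i-1}=0$. Abbreviating $p=p(y^n\|x^n)$, we have
\begin{equation}
-I(X^n\to Y^n)=\sum_{x^n,y^n}(-p\log p)\,r_n+\sum_{y^n}q(y^n)\log q(y^n),\qquad q(y^n)=\sum_{x^n}p\,r_n.\label{DI}
\end{equation}

\subsection{Model of computation}

An operation is an exact arithmetic operation, comparison, square root, exponential, logarithm, memory access or standard Gaussian sample. Matrices of order $w$ can be multiplied in $O(w^{2.4})$ operations \cite{CW}. The same bound holds for inverses, Cholesky factors, and bases of ranges and kernels, by block elimination \cite{IMH}. Splitting into blocks of order $R\le w$, we can therefore multiply a matrix of order $w$ by $R$ vectors, or find an orthonormal basis of their span, in $O(w^2\sqrt R)$ operations.

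We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sym A=(A+A^T)/2$. A matrix written as $O(t)$ has operator norm $O(t)$. The sign $\asymp$ denotes equality up to constant factors.

\subsection{Tree programs}

Take a rooted tree whose leaves all have depth $H$. Each node $v$ has a \emph{port space} $\mathbb R^{d_v}$, with $d_v=1$ at the leaves and $d_v=0$ at the root. The subscript $[v]$ denotes stacking over the children of $v$. Each internal node has a subspace $\mathcal A_v$ of the direct sum of its children's port spaces, and a linear map $B_v:\mathcal A_v\to\mathbb R^{d_v}$. Let $\mathcal L$ consist of the vectors $(\varphi_j)$, indexed by the leaves, that extend to all nodes with
\[
\varphi_{[v]}\in\mathcal A_v,\qquad \varphi_v=B_v\varphi_{[v]}.
\]
A \emph{tree program} is the problem
\begin{equation}
\text{minimize }J(\xi)=\sum_j(c_j\xi_j+\kappa_j\xi_j\log\xi_j)\quad\text{over }\xi\in\xi^0+\mathcal L,\ \xi\ge0,\label{TP}
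\end{equation}
where $c_j,\kappa_j\in[0,1]$.

Let $N_\ell$ be the number of nodes at depth $\ell$, and let $w_\ell\ge1$ bound their port dimensions. We assume that the number of children and the ratios $w_\ell/w_{\ell\pm1}$ are bounded by a constant, and that feasible points have coordinates at most $2$. We fix an integer $L$, larger than a suitable constant, such that
\begin{equation}
H\le L,\qquad N_\ell w_\ell\le e^L,\qquad \xi^0_j\ge e^{-L},\qquad J(\xi^0)-\min J\le L.\label{size}
\end{equation}

We may assume that each $B_v$ is onto. To arrange this, work upwards, replacing each port space by the range of $B_v$ and restricting the parent's subspace accordingly. Let $\mathcal N_v\subseteq\mathcal A_v$ be the kernel of $B_v$. For $\psi\perp\mathcal N_v$, put $B_v^\sharp\psi=E^T\psi$, where $E$ is any right inverse of $B_v$. Then
\begin{equation}
\langle\psi,\varphi\rangle=\langle B_v^\sharp\psi,B_v\varphi\rangle\qquad(\varphi\in\mathcal A_v,\ \psi\perp\mathcal N_v),\label{pairing}
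\end{equation}
so the choice of $E$ does not matter. We call vectors like $\varphi$ \emph{flows} and vectors like $\psi$ \emph{prices}.

\section{Description of the algorithm}\label{desc}

We first write (\ref{Cn}) as a tree program. We then describe an algorithm for all tree programs and state its cost.

\subsection{The tree of a channel with feedback}\label{tree}

For $0\le i\le n$, let $m_i$ be the least integer $m\ge0$ with $a^{i-m}\le b^{n-i}$. This sequence is nondecreasing, has bounded increments, and satisfies $m_0=0$ and $m_n=n$. The nodes at depth $i$ are the pairs $(x^{m_i},y^i)$, and the parent of a node is obtained by truncating both words. Each node $(x^n,y^n)$ has a leaf for the variable $r_n(x^n,y^n)$. Fix a word $x_*^n$. Each node $(x_*^n,y^n)$ has a second leaf, for $q(y^n)$.

The port of a nonroot node $(x^{m_i},y^i)$ carries the following numbers.
\begin{itemize}
\item The values $r_i(x^i,y^i)$, for all $x^i$ that extend $x^{m_i}$.
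\item If $m_i>0$, one partial sum for each $y^n$ that extends $y^i$. It consists of those terms of $\sum_{x^n}p\,r_n-q(y^n)$ whose leaves lie below the node.
\end{itemize}
A node at depth $n$ computes its port from its leaves and imposes no constraint. At depth $i<n$, the subspace $\mathcal A_v$ requires that $r_{i+1}$ be independent of $y_{i+1}$. The map $B_v$ sums the common value over $x_{i+1}$ and adds the children's partial sums. At the one depth with $m_i=0<m_{i+1}$, these sums are complete, and $\mathcal A_v$ requires them to vanish. The root also requires $r_0=0$, since $\mathcal L$ is to consist of differences of feasible points.

Finally, let $\xi=(r_n,\,q+e^{-L})$, and let $\xi^0$ be its value for $r_n\equiv a^{-n}$. The coefficients $(c_j,\kappa_j)$ are $(-p\log p,0)$ on the $r$-leaves and $(0,1)$ on the $q$-leaves.

\subsection{The state and its residuals}

We use the constants
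\[
\sigma=L^{-2},\qquad\theta=1-L^{-4},\qquad\eta=L^{-6},\qquad\delta=L^{-10},\qquad\zeta=L^{-23}.
\]
A node at depth $\ell$ has the scale $\gamma_v=1/(N_\ell w_\ell)$. Adjacent nodes have comparable scales. We drop the subscript $v$ when only one node is involved.

Each leaf holds a value $\xi_j>0$ and a barrier weight $\tau_j>0$. With $D(t,t')=t\log(t/t')-t+t'$ and two global parameters $k\in[e^{-5L},e^{5L}]$ and $\mu\in[e^{-2L},1]$, define
\[
\phi_j(t)=c_jt+\kappa_jt\log t+kD(t,\xi_j^0)-\mu\tau_j\log t,\qquad
h_j=\frac{\phi_j''(\xi_j)}\mu=\frac{\kappa_j+k}{\mu\xi_j}+\frac{\tau_j}{\xi_j^2}.
\]
The term with $k$ serves only to provide a starting point.

Each nonroot node $v$ holds vectors $f_v,g_v\in\mathbb R^{d_v}$, square matrices $P_v,S_v$ of order $d_v$, and matrices $F_v,G_v$ of size $d_v\times d_{\mathrm{parent}(v)}$. At all times, the columns of $f_{[v]},F_{[v]}$ lie in $\mathcal A_v$, and those of $g_{[v]},G_{[v]}$ lie in $\mathcal N_v^\perp$. At an internal node, put
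\[
[f_v^\circ,P_v^\circ]=B_v[f_{[v]},F_{[v]}],\qquad[g_v^\circ,Q_v^\circ]=B_v^\sharp[g_{[v]},G_{[v]}].
\]
At a leaf, with $s=h^{1-\sigma}$, put
\[
f^\circ=\xi-\xi^0,\qquad g^\circ=\phi'(\xi),\qquad P^\circ=\sqrt{\frac{\tau}{(1-\sigma)s}},\qquad Q^\circ=sP^\circ.
\]
Every nonroot node then has three pairs, each consisting of a flow matrix and a price matrix:
\[
\zt=([f,F],[g/\mu,G]),\qquad\zm=([f,P],[g/\mu,SP]),\qquad\zb=([f^\circ,P^\circ],[g^\circ/\mu,Q^\circ]).
\]
Set
\[
\Sigma=(PP^T-FF^T)/\gamma,\qquad T=\sym S,\qquad K=P^{-1}F.
\]
The matrix $\Sigma$ will remain positive definite. The \emph{waves} of a pair $z=(\varphi,\psi)$ are $z^\uparrow=\varphi-\Sigma\psi$ and $z^\downarrow=\varphi+\Sigma\psi$. A dot denotes a time derivative, and $\dot z^\uparrow,\dot z^\downarrow$ denote the waves of $\dot z$. The four \emph{residuals} of a node are
\begin{equation}
\rho_1=(\zb-\zm)^\uparrow,\qquad\rho_2=(\zm-\zb)^\downarrow,\qquad\rho_3=\Sigma(G-SF),\qquad\rho_4=\sqrt\gamma(\Sigma T-I).\label{res}
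\end{equation}

To see what these mean, suppose that they all vanish. The first columns then say that $\xi$ minimizes $\sum_j\phi_j$ on $\xi^0+\mathcal L$. The other columns say that each node sends test flows of total energy $\gamma_vd_v$ into its subtree, and that $\tau_j$ is proportional to the energy that reaches leaf $j$. Passing from $F$ to $P$ adds the node's own test flows and reduces the number of columns to $d_v$.

\emph{Norm convention.} A change of basis $A$ in a port space multiplies flows and $\rho_1,\rho_2,\rho_3$ by $A$, and prices by $A^{-T}$. It sends $S,\Sigma,\rho_4$ to $A^{-T}SA^{-1}$, $A\Sigma A^T$, $A\rho_4A^{-1}$. All our formulas respect these changes. Norms and estimates always refer to bases in which $\Sigma_v=I$ at the instant considered, and these bases are held fixed when we differentiate. The scalars $\xi,\tau,h,s$ refer to the original coordinate of a leaf.

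At depth $\ell$, we give the residuals the weights
\[
\omega_1^2=\theta^{H-\ell},\qquad\omega_2^2=\theta^{H+\ell},\qquad\omega_3=\omega_4=L^5,
\]
so that $\omega_1,\omega_2\in[1/2,1]$. Define
\begin{equation}
Z_{v,i}=L^{12}\omega_{v,i}\,\rho_{v,i}/\sqrt{\gamma_v},\qquad\Gamma_{v,i}=\sqrt{\gamma_v}\,(Z_{v,i}Z_{v,i}^*)^{L-1}Z_{v,i}.\label{Gamma}
\end{equation}
Here $Z^*=Z^T\Sigma^{-1}$ for $i\le3$, and $Z^*=Z$ for $i=4$. In both cases $Z^*$ is the transpose when $\Sigma=I$.

\subsection{The algorithm}

Velocities are computed from stored approximations, which we mark by a bar. Each nonroot node stores a positive definite approximation $\bar\M$ of
\begin{equation}
\M=\begin{pmatrix}\Sigma+\Xi\Xi^T&\Xi&0\\ \Xi^T&I&0\\0&0&T\end{pmatrix},\qquad\Xi=[P,F,\rho_1,\rho_2,\rho_3]/\sqrt\gamma.\label{pack}
\end{equation}
From its blocks we read off $\bar\Xi=\bar\M_{12}\bar\M_{22}^{-1}$, $\bar\Sigma=\bar\M_{11}-\bar\Xi\bar\M_{21}$ and $\bar T=\bar\M_{33}$. These give $\bar K$, $\bar\rho_4$ and $\bar\Gamma_{v,i}$ by the formulas above.

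A \emph{control} $u$ consists of a matrix $u_{v,i}$ of the same type as $\rho_{v,i}$, for every $v$ and $i$. Let $u_1'$ denote $u_1$ without its first column. The control determines the velocity of the state by three rules, in which $k$ and $\mu$ are treated as constants and waves are formed with $\bar\Sigma$.
\begin{itemize}
\item[(V1)] At an internal node $v$, the velocities of $f_{[v]},F_{[v]},g_{[v]},G_{[v]}$ stay in their subspaces and satisfy
\[
\up{top}_c=u_{c,1}\diag(1,\bar K_c)+[0,u_{c,3}]\ \text{ for each child }c,\qquad\dn{bot}_v=u_{v,2}.
\]
The last equation is absent at the root.
\item[(V2)] At a leaf, $(\dot\xi,\dot\tau)$ is chosen so that $\dn{bot}=u_2$.
\item[(V3)] At every nonroot node, with $V=u_1'\bar P^{-1}-u_4/\sqrt\gamma$,
\[
\dot S=-\bar\Sigma^{-1}u_1'\bar P^{-1},\qquad\dot P=\dot F\bar K^T+\tfrac\gamma2V\bar\Sigma\bar P^{-T}.
\]
\end{itemize}
Each rule uses the values that $k,\mu,\xi,\tau$ had when it was last recomputed. The proof of Lemma \ref{contract} shows that (V1) and (V2) have unique solutions.

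Let $l_v^2=\sum_i\tr(\bar\Gamma_{v,i}\bar\Gamma_{v,i}^*)$, with adjoints formed using $\bar\Sigma_v$, and let $\Lambda^2=\sum_vl_v^2$. Put $\pi_v=\sqrt{\gamma_v}$ at internal nodes and $\pi_j=\sqrt{\tau_j}+\sqrt{k\xi_j}\,|\log(\xi_j/\xi_j^0)|$ at leaves. Algorithm \ref{alg} is stated in continuous time, but it does work only at finitely many instants.

\begin{algorithm}[h]
\caption{Solving the tree program (\ref{TP}).}\label{alg}
\begin{itemize}
\item[(a)] Set $k=e^{5L}$, $\mu=1$, $f=g=0$, $\xi=\xi^0$ and $S_j=(k/\xi_j^0)^{1-\sigma}$ at the leaves. Going upwards, let $E_v$ be the right inverse of $B_v$ that minimizes the block diagonal form $S_{[v]}$, and set $S_v=E_v^TS_{[v]}E_v$. Going downwards, set $F_{[v]}=E_vP_v$ and $G_{[v]}=S_{[v]}F_{[v]}$, and let $P_c$ be the Cholesky factor of $F_cF_c^T+\gamma_cS_c^{-1}$ for each child $c$. Set $\tau_j=(1-\sigma)S_jP_j^2$ and $\bar\M_v=\M_v$.
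\item[(b)] Decrease $\log k$ at rate $\eta$ to $-5L$, and then decrease $\log\mu$ at rate $\eta$ to $-2L$. This takes time $12L^7$, during which (c)--(e) apply.
\item[(c)] Move the state with the control $u_{v,i}=\bar\Gamma_{v,i}/(\omega_{v,i}\Lambda)$, or with $u=0$ if $\Lambda=0$.
\item[(d)] Each nonroot node $v$ has a counter that grows at rate $l_v/\Lambda$ (zero if $\Lambda=0$). When it reaches $L^{-24}\sqrt{\gamma_v}$, reset it and refresh all nonroot nodes within distance $2$ of $v$. Also refresh $v$ when time $L^{-24}\sqrt{\gamma_v}/(\eta\bar\pi_v)$ has passed since its last refresh, where $\bar\pi_v$ is the value of $\pi_v$ at that refresh.
\item[(e)] To refresh $v$, correct $\bar\M_v$ as in Lemma \ref{lazy}, and recompute $\bar\Gamma_v$ and the velocity rules that involve the data of $v$.
\item[(f)] At the end, going downwards, set $f'_{[v]}=f_{[v]}+F_{[v]}(P_v^\circ)^{-1}(f'_v-f_v^\circ)$, with no correction at the root. Return $\xi'_j=\xi_j^0+f'_j$.
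\end{itemize}
\end{algorithm}

\subsection{Complexity and memory needed}

An average node at depth $\ell$ is refreshed $L^{O(1)}\sqrt{w_\ell}$ times, and a refresh costs $L^{O(1)}w_\ell^2$ amortized operations. Table \ref{tab} shows what this gives for (\ref{Cn}).

\begin{table}[h]
\caption{Cost of computing $C_n$ for fixed alphabets. The tilde hides powers of $\log(N/\epsilon)$.}\label{tab}
\centering
\begin{tabular}{|l||c|c|}
\hline
&Operations&Memory\\ \hline
Extended BAA \cite{NP}&$O(n^2N)$ per iteration&$O(nN)$\\ \hline
Algorithm \ref{alg}, $b\le a^2$&$\tilde O(N)$ in total&$\tilde O(N)$\\ \hline
Algorithm \ref{alg}, all $a,b$&$\tilde O(N^{25/24})$ in total&$\tilde O(N)$\\ \hline
\end{tabular}
\end{table}

\section{Derivation of Algorithm \ref{alg}}\label{der}

Lemma \ref{widths} measures the tree of a channel. Lemmas \ref{static} and \ref{round} show that small residuals yield a feasible and nearly optimal point. Lemma \ref{contract} is the main step: a control $u$ moves the residuals by $-u$, up to a term strictly shorter than $u$. Lemma \ref{lazy} keeps the stored data accurate at low cost, and Lemma \ref{run} analyzes the complete run. Theorem \ref{main} then follows, and Theorem \ref{lower} gives the lower bound.

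\begin{lemma}\label{widths}
The feasible points of the program in Section \ref{tree} are the points $(r_n,q+e^{-L})$ in which $r_n$ is a causally conditioned PMF and $q$ is its output PMF. One may take $w_i=2\min\{a^i,b^{n-i}\}$ for $i\le n$, and $w_{n+1}=1$. Then $N_iw_i^{5/2}=O(N^{1+\Delta})$ and $N_iw_i^2=O(N)$ for every $i$.
\end{lemma}
\begin{IEEEproof}
The constraints defining $\mathcal L$ are the homogeneous forms of (\ref{causal}) and of the equation for $q$ in (\ref{DI}). This proves the first claim. A port carries $a^{i-m_i}\le\min\{a^i,b^{n-i}\}$ values of $r_i$. It carries $b^{n-i}$ partial sums only if $m_i>0$, that is, only if $b^{n-i}<a^i$. This gives $w_i$.

Let $t\in\{2,5/2\}$. We have $N_i=a^{m_i}b^i$, and $a^i=b^{n-i}$ at the real value $i=\lambda n$. For $i\le\lambda n$, we get $N_iw_i^t=O(b^ia^{ti})$, which increases with $i$. For $i>\lambda n$, minimality of $m_i$ gives $a^{m_i}<a^{i+1}/b^{n-i}$, so
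\[
N_iw_i^t=O\big((ab)^ib^{(t-1)(n-i)}\big).
\]
The logarithm of this bound is affine in $i$. The bound equals $N$ at $i=n$, and both bounds equal $N^{\lambda^2+t\lambda(1-\lambda)}$ at $i=\lambda n$. For $t=2$, this exponent is at most $1$. For $t=5/2$, it is $1+\frac12(1-\lambda)(3\lambda-2)$. Finally, there are at most $2N$ leaves.
\end{IEEEproof}

We now consider a general tree program. Call a state \emph{good} if all $\Sigma_v$ are positive definite, all $\xi_j,\tau_j$ are positive, and
\[
\|\rho_{v,i}\|\le L^{-11}\sqrt{\gamma_v},\qquad|\log h_j|\le L^{3/2}.
\]
Call the stored data \emph{accurate} if $\bar\Sigma,\bar T,\bar\Xi$ are within $\zeta$ of $\Sigma,T,\Xi$ in operator norm, and the values of $k,\mu,\xi_j,\tau_j$ used in the rules are within factors $1\pm\zeta$ of the current ones. Since $PP^T=FF^T+\gamma I$ in our bases,
\begin{equation}
\|P^{-1}\|\le\gamma^{-1/2},\qquad KK^T=I-\gamma P^{-1}P^{-T},\qquad\|K\|\le1.\label{K}
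\end{equation}

\begin{lemma}\label{static}
In a good state, the following hold.
\begin{itemize}
\item[(i)] $S_v=I+O(\delta)$ at every nonroot node.
\item[(ii)] At a nonroot internal node, $E=F_{[v]}(P_v^\circ)^{-1}$ is a right inverse of $B_v$ with $E^TE=I+O(\delta)$, and $B_v\varphi=E^T\varphi+O(\delta\|\varphi\|)$ for $\varphi\in\mathcal A_v$.
\item[(iii)] At a leaf, in the original coordinate, $\Sigma s=1+O(\delta)$ and $\Sigma h=1+O(L^{-1/2})$. Moreover, $\tau_j\ge\gamma_j/2$ and $\sum_j\tau_j=O(L)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Put $\delta_1=L^{-11}$. By (\ref{res}), the matrices $P^\circ-P$, $Q^\circ-SP$ and $G-SF$ are $O(\delta_1\sqrt\gamma)$, and $T=I+O(\delta_1)$. By (\ref{K}), $P^\circ$ is invertible, with $\|(P^\circ)^{-1}\|\le2\gamma^{-1/2}$.

We prove (i) by induction upwards. At a leaf, $S=T$. At an internal node, $B_vE=I$ by definition, and hence $Q_v^\circ=E^TG_{[v]}$. Also,
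\begin{equation}
G_{[v]}(P_v^\circ)^{-1}=S_{[v]}E+O(\delta_1),\qquad Q_v^\circ(P_v^\circ)^{-1}=S_v+O(\delta_1(1+\|S_v\|)).\label{GE}
\end{equation}
Since $\|S_{[v]}\|\le2$ by induction, it follows that
\[
S_v=E^TS_{[v]}E+O(\delta_1(1+\|E\|^2)).
\]
The symmetric parts give $E^TE=I+O(\delta_1(1+\|E\|^2))$, and hence $E^TE=I+O(\delta_1)$. The antisymmetric parts give
\[
\|S_v-T_v\|\le(1+O(\delta_1))\max_c\|S_c-T_c\|+O(\delta_1).
\]
Over at most $L$ levels, this accumulates to $O(\delta)$, which proves (i).

The columns of $G_{[v]}$ are orthogonal to $\mathcal N_v$. By (\ref{GE}), $\|E^T\varphi_0\|=O(\delta\|\varphi_0\|)$ for $\varphi_0\in\mathcal N_v$. In the decomposition $\varphi=EB_v\varphi+\varphi_0$, the two terms are thus nearly orthogonal, and both have norm $O(\|\varphi\|)$. Applying $E^T$ proves (ii).

At a leaf, $Q^\circ/P^\circ=1+O(\delta)$ in our basis, and $h^\sigma=1+O(L^{-1/2})$. This gives the first two claims of (iii), as well as $\tau=(1-\sigma)P^\circ Q^\circ=(1+O(\sigma))P^2\ge\gamma/2$. Finally,
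\[
\sum_c\|P_c\|_F^2=\|EP_v^\circ\|_F^2+\sum_c\gamma_cd_c\le(1+O(\delta))\|P_v\|_F^2+\sum_c\gamma_cd_c,
\]
where the first term is absent at the root. The terms $\gamma_cd_c$ add up to at most $1$ at each depth, so $\sum_j\tau_j=O(L)$.
\end{IEEEproof}

\begin{lemma}\label{round}
In a good state, the point $\xi'$ defined by step (f) is feasible. Moreover, $|\log\xi_j|$ and $|\log h_j|$ are $O(L)$, and $\sum_v\pi_v^2=O(L^2)$. For the final values of $k$ and $\mu$, we have $J(\xi')\le\min J+e^{-L}$.
\end{lemma}
\begin{IEEEproof}
Step (f) gives $f'_{[v]}\in\mathcal A_v$ and $B_vf'_{[v]}=f'_v$, so $\xi'\in\xi^0+\mathcal L$. Put $e_v=(P_v^\circ)^{-1}(f_v'-f_v^\circ)$. For a child $c$ of $v$,
\[
e_c=(P_c^\circ)^{-1}(f_c-f_c^\circ)+(P_c^\circ)^{-1}F_c\,e_v.
\]
The first term is $O(\delta)$, and $(P_c^\circ)^{-1}F_c=K_c+O(\delta)$. Hence $\|e_v\|=O(L\delta)$ everywhere.

Correct the prices in the same way, by $g'_{[v]}=g_{[v]}+G_{[v]}(Q_v^\circ)^{-1}(g_v'-g_v^\circ)$. Since $(Q_c^\circ)^{-1}G_c=K_c+O(\delta)$, the same estimate holds for $(Q_v^\circ)^{-1}(g_v'-g_v^\circ)/\mu$. We have $B_v^\sharp g'_{[v]}=g'_v$, so by (\ref{pairing}) the leaf vector $(g_j')$ is orthogonal to $\mathcal L$.

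In the original coordinate of a leaf, $P^\circ\asymp\sqrt{\tau/h}\le\xi$ and $Q^\circ\asymp\sqrt{\tau h}$. Thus $\xi'=(1+O(L\delta))\xi>0$, which proves feasibility. Since $\phi''\le2\mu h$ between $\xi$ and $\xi'$, we obtain
\begin{equation}
|\xi'-\xi|=O(L\delta)\sqrt{\tau/h},\qquad|g'-\phi'(\xi')|=O(L\delta)\,\mu\sqrt{\tau h}.\label{leaferr}
\end{equation}

Let $J_k(\xi)=J(\xi)+k\sum_jD(\xi_j,\xi_j^0)$, and let $\chi$ be feasible. Using $\sum_jg_j'(\chi_j-\xi_j')=0$,
\[
J_k(\chi)-J_k(\xi')=\sum_j\Big[\mu\tau_j\Big(\frac{\chi_j}{\xi_j'}-1\Big)+(\kappa_j+k)D(\chi_j,\xi_j')+(\phi_j'(\xi_j')-g_j')(\chi_j-\xi_j')\Big].
\]
We have $\mu\sqrt{\tau h}\le\mu\tau/\xi+\sqrt{\mu\tau(\kappa+k)/\xi}$ and $(\chi-\xi')^2\le2(\chi+\xi')D(\chi,\xi')$. By (\ref{leaferr}), the last term in the brackets is therefore at most
\[
O(L\delta)\big[\mu\tau(1+\chi/\xi')+(\kappa+k)D(\chi,\xi')\big]
\]
in absolute value. Consequently,
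\begin{equation}
J_k(\chi)-J_k(\xi')\ge\mu\sum_j\tau_j\Big(\frac{\chi_j}{2\xi_j'}-2\Big).\label{gap}
\end{equation}
For a minimizer $\chi$ of $J$, this gives $J(\xi')\le\min J+O(kLe^L+\mu L)$, which proves the last claim.

For $\chi=\xi^0$, (\ref{gap}) and (\ref{size}) give
\[
k\sum_jD(\xi_j',\xi_j^0)+\frac\mu2\sum_j\tau_j\frac{\xi_j^0}{\xi_j'}=O(L).
\]
The second sum shows that $e^{-O(L)}\le\xi_j\le3$, and hence $|\log h_j|=O(L)$. We have $t\log^2t=O(1+\max\{0,\log t\})D(t,1)$ for $t>0$. The first sum therefore shows that $\sum_jk\xi_j'\log^2(\xi_j'/\xi_j^0)=O(L^2)$. Finally,
\begin{equation}
\frac{d}{dt}\Big(\sqrt{kt}\,\log\frac t{\xi_j^0}\Big)=O(L\sqrt{h_j})\qquad\text{for }t\asymp\xi_j.\label{pider}
\end{equation}
By (\ref{leaferr}), we may thus replace $\xi'$ by $\xi$ in that sum, and $\sum_v\pi_v^2=O(L^2)$ follows.
\end{IEEEproof}

For the next lemma, put $\|u\|_\omega^2=\sum_{v,i}\omega_{v,i}^2\|u_{v,i}\|_F^2$. Let $\E_v$ be the sum of the Frobenius norms of the controls within distance $2$ of $v$. Then $\sum_v\E_v^2=O(\|u\|_\omega^2)$.

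\begin{lemma}\label{contract}
Suppose that the state is good, the stored data are accurate, and $k,\mu$ are held fixed. Let $u$ be a control in which every $u_{v,4}\bar\Sigma_v$ is symmetric. Then $\dot P,\dot F,\dot\rho_i,\sqrt\gamma\dot S,\sqrt\gamma\dot\Sigma$ at node $v$ have Frobenius norm $O(\E_v)$, as do $\sqrt h\,\dot\xi$ and $\dot\tau/\sqrt\tau$ at a leaf. Furthermore,
\[
\|\dot\rho+u\|_\omega\le(1-L^{-4}/3)\|u\|_\omega.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Internal nodes.} For any pair, $\|z^\downarrow\|_F^2-\|z^\uparrow\|_F^2$ is four times the inner product of flow and price. Hence (\ref{pairing}) gives
\begin{equation}
\|\up{bot}_v\|_F^2+\|\dn{top}_{[v]}\|_F^2=\|\up{top}_{[v]}\|_F^2+\|\dn{bot}_v\|_F^2.\label{energy}
\end{equation}
This identity also holds when waves and norms are formed with $\bar\Sigma$. Thus the homogeneous system (V1) has only the zero solution. For each column, it has $\dim\mathcal A_v+\dim\mathcal N_v^\perp=d_v+\sum_cd_c$ unknowns and equally many equations, so it is uniquely solvable. By (\ref{energy}), its solution is bounded by a constant times its right-hand side.

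Lemma \ref{static}(ii) and $B_v^\sharp=E^T$ show that $\up{bot}_v$ differs from $E^T\up{top}_{[v]}$ by $O(\delta\E_v)$ in Frobenius norm. Hence $\|\up{bot}_v\|_F^2\le\|\up{top}_{[v]}\|_F^2+O(\delta\E_v^2)$. Let $\ell$ be the depth of $v$. Multiply this inequality by $\theta^{H-\ell}-\theta^{H+\ell+1}\ge0$, and add $\theta^{H+\ell+1}$ times (\ref{energy}). With $c$ denoting any child, the result is
\begin{equation}
\omega_{v,1}^2\|\up{bot}_v\|_F^2+\omega_{c,2}^2\|\dn{top}_{[v]}\|_F^2\le\theta\big(\omega_{c,1}^2\|\up{top}_{[v]}\|_F^2+\omega_{v,2}^2\|\dn{bot}_v\|_F^2\big)+O(\delta\E_v^2).\label{junction}
\end{equation}
At the root, this holds with the terms for $\zb_v$ omitted.

\emph{Leaves.} Put $\vartheta=\tau/(\xi^2h)\in(0,1]$, $M=\dot\tau/\sqrt\tau$ and $U=\sqrt\tau\,\dot h/h$. In the original coordinate, the first column of $\dot z^{\mathrm{bot}}$ has flow $\dot\xi$ and price $h\dot\xi-\dot\tau/\xi$. If $\Sigma$ were $1/h$, its normalized up and down waves would be
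\[
\alpha_0=\sqrt\vartheta M,\qquad\beta_0=2\sqrt h\,\dot\xi-\alpha_0.
\]
By Lemma \ref{static}(iii), the true waves $(\alpha,\beta)$ are obtained from these by a matrix $I+O(L^{-1/2})$. Also, $\beta^2-\alpha^2=\beta_0^2-\alpha_0^2$ exactly, since both sides are four times the product of flow and price. From $\dot h/h=-(1+\vartheta)\dot\xi/\xi+\vartheta\dot\tau/\tau$, we get
\[
U=-\tfrac12(1+\vartheta)\sqrt\vartheta\,\beta_0+\tfrac12\vartheta(1-\vartheta)M.
\]
By the Cauchy-Schwarz inequality,
\[
U^2\le\tfrac14\vartheta(1+3\vartheta)\big(\beta_0^2+(1-\vartheta)M^2\big)\le\beta_0^2-\alpha_0^2+M^2.
\]
Therefore
\begin{equation}
\alpha^2+U^2\le\beta^2+M^2,\qquad\alpha^2\le M^2+O(L^{-1/2})(\beta^2+M^2).\label{two}
\end{equation}
Differentiating $P^\circ$ and $Q^\circ$ shows that the second column has up wave $-\sqrt{1-\sigma}\,U$ and down wave $M/\sqrt{1-\sigma}$, with errors $O(\delta)(|U|+|M|)$. In particular, the map $(\sqrt h\,\dot\xi,M)\mapsto\dn{bot}$ and its inverse are bounded. Using the stored data changes its coefficients by $O(\zeta)$, so (V2) has a unique solution of the stated size. Adding the inequalities (\ref{two}) with weights $1-\sigma$ and $\sigma$ gives
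\[
\alpha^2+(1-\sigma)U^2\le\big(1-\sigma+O(\sigma L^{-1/2})\big)\Big(\beta^2+\frac{M^2}{1-\sigma}\Big).
\]
Thus $\|\up{bot}_j\|_F^2\le(1-\sigma/2)\|\dn{bot}_j\|_F^2$. Since $1-\sigma/2\le\theta^{2H+1}$,
\begin{equation}
\omega_{j,1}^2\|\up{bot}_j\|_F^2\le\theta\,\omega_{j,2}^2\|\dn{bot}_j\|_F^2.\label{leaf}
\end{equation}

\emph{The residuals.} Fix a nonroot node, and write $\approx$ for equality up to $O(\delta\E_v)$ in Frobenius norm. By the bounds just proved, the equations in (V1) and (V2) hold for the true waves up to $\approx$. Accuracy and (\ref{K}) give
\[
\bar P^{-1}P,\ P\bar P^{-1}=I+O(\zeta),\qquad\bar K,\ \bar P^{-1}F=K+O(\zeta),
\]
and also
\[
P\bar K-F=(P-\bar P)\bar K+\bar F-F=O(\zeta\sqrt\gamma).
\]
The last estimate matters because $P$ and $F$ may be much larger than $\sqrt\gamma$. Rule (V3) shows that $\dot P,\sqrt\gamma V,\sqrt\gamma\dot S$ have Frobenius norm $O(\E_v)$, that $\dot SP\approx-u_1'$, and that $\dot SF\approx-u_1'K$. It also gives
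\[
\sqrt\gamma\,\dot\Sigma=\frac2{\sqrt\gamma}\sym\big(\dot F(P\bar K-F)^T\big)+\sqrt\gamma\sym\big(V\bar\Sigma(P\bar P^{-1})^T\big)\approx\sqrt\gamma\sym V.
\]
Hence the product of $\dot\Sigma$ with any matrix $O(\delta\sqrt\gamma)$ is $\approx0$. Since $\dot F-\dot G\approx u_1'K+u_3$ and $\sym u_4\approx u_4$, we obtain
\begin{equation}
\dot\rho_3\approx\dot G-\dot F-\dot SF\approx-u_3,\qquad\dot\rho_4\approx\sqrt\gamma(\dot\Sigma+\sym\dot S)\approx-u_4.\label{r34}
\end{equation}

The pairs $\zm$ and $\zt$ have the same first column. On the other columns, $\up{mid}$ equals $\dot P-\dot SP-S\dot P\approx u_1'$. On these columns, by (\ref{K}), $\dn{mid}$ is
\begin{align*}
\dot P+\dot SP+S\dot P\approx2\dot P-u_1'&\approx(2\dot F-u_1'K)K^T-\sqrt\gamma\,u_4P^{-T}\\
&\approx(\dot F+\dot G)K^T+u_3K^T-\sqrt\gamma\,u_4P^{-T}.
\end{align*}
Using (\ref{res}) and $\|K\|\le1$, we conclude that
\begin{equation}
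\dot\rho_1+u_1\approx\up{bot},\qquad\|\dot\rho_2+u_2\|_F\le\|\dn{top}\|_F+\|u_3\|_F+\|u_4\|_F+O(\delta\E_v).\label{r12}
\end{equation}

\emph{Summation.} The controls $u_3,u_4$ have total unweighted norm at most $L^{-5}\|u\|_\omega$. The errors $O(\delta\E_v)$ have total weighted norm $O(L^5\delta)\|u\|_\omega=O(L^{-5})\|u\|_\omega$. By (V1) and (V2), $\|\up{top}\|_F\le\|u_1\|_F+\|u_3\|_F+O(\delta\E_v)$ and $\dn{bot}\approx u_2$. Summing (\ref{junction}) and (\ref{leaf}) over the tree therefore gives
\[
\sum_v\big(\omega_{v,1}^2\|\up{bot}_v\|_F^2+\omega_{v,2}^2\|\dn{top}_v\|_F^2\big)\le(\theta+O(L^{-5}))\|u\|_\omega^2.
\]
With (\ref{r34}) and (\ref{r12}), this yields $\|\dot\rho+u\|_\omega\le(\sqrt\theta+O(L^{-5}))\|u\|_\omega$, as required.
\end{IEEEproof}

Lemma \ref{contract} bounds velocities in the Frobenius norm, while it requires accuracy only in the operator norm. This difference allows most corrections of the stored data to have low rank. Define the \emph{length} of a path of positive definite matrices as $\int\|\M^{-1/2}\dot\M\M^{-1/2}\|_F\,dt$.

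\begin{lemma}\label{lazy}
Let $\M(t)$ be a piecewise smooth path of positive definite matrices of order $O(w)$, where $w\le e^L$. Suppose that it is inspected $e^{O(L)}$ times, with length at most $\zeta_0\le L^{-2}$ from the start or from an inspection to the next one. Suppose also that at an inspection, $\M$ can be multiplied by $R=O(w)$ vectors in $O(w^2\sqrt R)$ operations. Starting from $\bar\M=\M(0)$, one can correct $\bar\M$ at each inspection so that, at all times,
\[
e^{-O(\zeta_0)}\M\preceq\bar\M\preceq e^{O(\zeta_0)}\M.
\]
The $i$th correction is given in factored form, has rank $O(R_i)$, and costs $L^{O(1)}w^2\sqrt{R_i}$ operations. Here $R_i=L^24^{\nu(i)}$, and $2^{\nu(i)}$ is the largest power of two dividing $i$. Each correction fails with probability at most $e^{-L^2}$, even if the path depends on earlier random choices.
\end{lemma}

The proof is in Appendix \ref{lazyproof}. We can now analyze the whole run.

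\begin{lemma}\label{run}
For a tree program satisfying the assumptions of Section \ref{pre}, Algorithm \ref{alg} returns, with probability at least $1-e^{-L}$, a feasible point with $J(\xi')\le\min J+e^{-L}$. It uses $L^{O(1)}\sum_\ell N_\ell w_\ell^{5/2}$ operations and $L^{O(1)}\sum_\ell N_\ell w_\ell^2$ memory cells.
\end{lemma}
\begin{IEEEproof}
\emph{The start.} After step (a), $\Sigma_v=S_v^{-1}$, and all residuals vanish except $\rho_1,\rho_2$ at the leaves. The trace computation in Lemma \ref{static} is now exact and gives $\tau_j\le L$. Hence $s_j/S_j=1+O(Le^{-4L})$, $|g_j^\circ|=O(Le^L)$ and $S_j^{-1/2}=O(e^{-5L/2})$ in the original coordinate. As $\gamma_j\ge e^{-L}$, the leaf residuals are $O(Le^{-L}\sqrt{\gamma_j})$. So the state is good, and all $\|Z_{v,i}\|\le1$.

Suppose that no correction fails. Consider an initial time interval on which the state is good and the stored data are accurate. We show that the inequalities defining both properties hold there with a strict margin. The quantities $\Sigma,\xi,\tau$ cannot degenerate, since they stay close to their stored values. By continuity, both properties then hold throughout the run.

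\emph{Motion of the parameters.} The motion of $k$ and $\mu$ affects only $\rho_1$ and $\rho_2$. It adds terms of Frobenius norm $O(\eta\pi_v)$ to their derivatives, for the following reasons. The change of the factor $1/\mu$ acts on one column of size $O(\sqrt{\gamma_v})$. At a leaf, $h$ changes at relative rate at most $\eta$, which moves the second column at speed $O(\eta\sqrt\tau)$. Also, $\phi'$ changes at rate $\eta k|\log(\xi/\xi^0)|$ in the first stage, where $\mu=1$, and at rate $\eta\mu\tau/\xi$ in the second. Normalization divides these rates by a quantity of order $\mu\sqrt h$, and $h\ge\max\{k/\xi,\tau/\xi^2\}$. By Lemma \ref{round}, all these terms together have weighted norm $O(\eta L)=O(L^{-5})$.

\emph{The number of refreshes.} Between consecutive refreshes of $v$, no counter within distance $2$ is reset. On such an interval,
\begin{equation}
\int\E_v\,dt=O(L^{-24}\sqrt{\gamma_v}).\label{odo}
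\end{equation}
Since $\bar\pi_v\ge\sqrt{\gamma_v/2}$, the parameters $k,\mu$ change by factors $1+O(L^{-24})$. By Lemma \ref{contract} and $h\ge\tau/\xi^2$, so do $\xi_j$ and $\tau_j$. Together with (\ref{pider}) and (\ref{odo}), this gives $\pi_v\asymp\bar\pi_v$.

The rates $l_v/\Lambda$ and $\eta\bar\pi_v$ thus have sum of squares $O(1)$. Their sum over depth $\ell$ is $O(\sqrt{N_\ell})$. Each event in step (d) uses up an amount $L^{-24}\sqrt{\gamma_v}$ of the time integral of one of these rates, and causes $O(1)$ refreshes at nearby depths. The run lasts for time $12L^7$, so the number of refreshes at depth $\ell$ is
\begin{equation}
O\big(L^{31}N_\ell\sqrt{w_\ell}\big).\label{count}
\end{equation}

\emph{Accuracy.} At a given instant, apply to (\ref{pack}) the constant congruence that subtracts the current value of $\Xi$ times the second block row from the first, and likewise for columns. It turns $\M$ into $\diag(I,I,T)$, and the nonzero blocks of $\dot\M$ into $\dot\Sigma,\dot\Xi,\dot\Xi^T,\dot T$. By Lemma \ref{contract}, the length of the path $\M_v$ grows at rate $O((\E_v+\eta\pi_v)/\sqrt{\gamma_v})$. Lemma \ref{lazy} therefore applies with $\zeta_0=O(L^{-24})$. Applied to $\bar\M$, the same congruence leaves $\bar\Sigma,\bar T$ unchanged and replaces $\bar\Xi$ by $\bar\Xi-\Xi$. Hence $\bar\Sigma,\bar T,\bar\Xi$ have errors $O(L^{-24})<\zeta/2$.

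\emph{Goodness.} Consider the potential
\[
\Phi=\sum_{v,i}\gamma_v\tr\,(Z_{v,i}Z_{v,i}^*)^L,
\]
and write $\|\Gamma\|_F^2=\sum_{v,i}\|\Gamma_{v,i}\|_F^2$. Each $Z_{v,i}$ has at most $d_v$ singular values, and $\sum_{v,i}\gamma_vd_v\le4H$. Since $t^{2L}\le1+t^{4L-2}$, we have $\|\Gamma\|_F^2\ge\Phi-4H$. We claim that $\dot\Phi<0$ whenever $\Phi\ge8H$.

By accuracy, each of the $2L-1$ factors in (\ref{Gamma}) is within $\varepsilon=O(L^{17}\zeta)=O(L^{-6})$ of its stored version. Replace the factors one at a time. If $t_1,t_2,\ldots$ are the singular values of $Z_{v,i}$, then Weyl's inequality and H\"older's inequality for Schatten norms give
\[
\|\Gamma_{v,i}-\bar\Gamma_{v,i}\|_F^2\le(2L\varepsilon)^2\gamma_v\sum_m(t_m+\varepsilon)^{4L-4}=O(L^{-10})\,\gamma_v\sum_m(1+t_m^{4L-2}).
\]
If $\Phi\ge8H$, summation gives $\|\Gamma-\bar\Gamma\|_F=O(L^{-5})\|\Gamma\|_F$. The weighted control $\omega u=\bar\Gamma/\Lambda$ is then within $O(L^{-5})$ of the unit vector $\Gamma/\|\Gamma\|_F$.

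The potential depends only on the singular values of $\Sigma^{-1/2}\rho_i$ for $i\le3$, and of $\Sigma^{-1/2}\rho_4\Sigma^{1/2}$. The derivatives of these matrices differ from $\dot\rho_i$ by products of $\dot\Sigma$ and $\rho_i$, which have Frobenius norm $O(\delta\E_v)$. Including the motion of the parameters, Lemma \ref{contract} gives
\[
\frac{\dot\Phi}{2L^{13}}\le\Big(-1+\big(1-L^{-4}/3\big)+O(L^{-5})\Big)\|\Gamma\|_F<0.
\]
This proves the claim. The potential is continuous, since refreshes do not change the state, so $\Phi\le8H$ throughout. Hence $\|Z_{v,i}\|^{2L}\le8Le^L$, which gives $\|Z_{v,i}\|\le2$ and $\|\rho_{v,i}\|\le4L^{-12}\sqrt{\gamma_v}$. Lemma \ref{round} gives $|\log h_j|=O(L)$. These are the required strict margins.

The final state is therefore good, and Lemma \ref{round} gives the stated accuracy. By (\ref{count}), there are $e^{O(L)}$ corrections, so the probability that one fails is at most $e^{-L}$.

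\emph{The cost.} Use a second clock, $\int dt/\Lambda$, which is stopped when $\Lambda=0$. In this clock, each state matrix and each counter moves linearly until a nearby node is refreshed. We store each with its velocity and a time stamp, and evaluate it in $O(w_\ell^2)$ operations when needed. Two priority queues, one for each clock, give the next event. The sum $\Lambda^2$ is updated at each refresh.

The matrix $\M_v$ is a fixed expression in sums and products of explicit matrices, so it can be multiplied by vectors as Lemma \ref{lazy} requires. The number $l_v^2$ and the velocities in the second clock are given by formulas of size $O(L)$ in the nearby matrices $\bar\M$. These formulas use sums, products, transposes, blocks, traces and inverses. The scalars $k,\mu,\xi,\tau$ enter only through the rule at a leaf and a scalar factor in $\dot g$.

We store the value of every subformula. A change of rank $R$ in one $\bar\M$ changes each value by rank $O(LR)$. The changes are computed in factored form from the identity $A'B'-AB=(A'-A)B'+A(B'-B)$ and the Woodbury identity, or from scratch if the rank exceeds the order. Thus the $i$th refresh of a node costs $L^{O(1)}w_\ell^2\sqrt{R_i}$ operations. Since $\sum_{i\le m}\sqrt{R_i}=O(Lm\log 2m)$, the amortized cost is $L^{O(1)}w_\ell^2$. Multiplying by (\ref{count}) gives the bound on operations. The preprocessing and steps (a) and (f) cost $L^{O(1)}w_\ell^{2.4}$ per node, and each node stores $L^{O(1)}$ matrices. A run that exceeds these bounds or meets an undefined operation is stopped and counted as a failure.
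\end{IEEEproof}

Our main theorem follows from Lemmas \ref{widths} and \ref{run}.

\begin{theorem}\label{main}
Fix alphabets of sizes $a,b\ge2$, and let $\Delta$ be as in (\ref{cost}). Given any channel table $p(y^n\|x^n)$ and any $\epsilon\in(0,1)$, Algorithm \ref{alg} finds, with probability at least $1-\epsilon/N$, a causally conditioned PMF $r(x^n\|y^{n-1})$ with
\[
C_n-\epsilon\le\frac1nI(X^n\to Y^n)\le C_n.
\]
It uses $N^{1+\Delta}\log^{O(1)}(N/\epsilon)$ operations on real numbers and $N\log^{O(1)}(N/\epsilon)$ memory cells. Here $\Delta=0$ if $b\le a^2$, and $\Delta\le1/24$ for all $a,b$.
\end{theorem}
\begin{IEEEproof}
Take $L=\lceil A\log(N/\epsilon)\rceil$ for a large constant $A$. By (\ref{DI}), on the feasible set,
\[
J=-I(X^n\to Y^n)+O(b^nLe^{-L}).
\]
The directed information lies in $[0,n\log b]$, so (\ref{size}) holds. The other assumptions on the tree follow from its construction. Lemmas \ref{widths} and \ref{run} now give the accuracy and the cost. The value attained is computed from (\ref{DI}) in $O(N)$ further operations. Finally, $b\le a^2$ is equivalent to $\lambda\le2/3$, and $\frac12(1-\lambda)(3\lambda-2)$ has its maximum $1/24$ at $\lambda=5/6$.
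\end{IEEEproof}

It remains to show that the factor $N$ is necessary.

\begin{theorem}\label{lower}
Let $\epsilon<b^{1-n}/(16n)$. An algorithm that estimates $C_n$ within $\epsilon$ with probability at least $2/3$ on every channel reads, on some channel, at least $N/(3b)$ table entries in expectation.
\end{theorem}
\begin{IEEEproof}
The channel $p\equiv b^{-n}$ has $C_n=0$. Choose one of the $N/b$ histories $(x^n,y^{n-1})$, and make the last output deterministic after that history. This changes a group of $b$ entries, and different histories give disjoint groups.

On the modified channel, send $x^{n-1}$, followed by a uniform choice between $x_n$ and another letter. With probability $b^{1-n}$, the first outputs are $y^{n-1}$. The two conditional laws of $Y_n$ are then each at total variation distance at least $1/4$ from their average. Pinsker's inequality gives $C_n\ge b^{1-n}/(8n)>2\epsilon$. To distinguish the two channels, the algorithm must read an entry of this group with probability at least $1/3$ when run on $p\equiv b^{-n}$. Summing over the groups proves the claim.
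\end{IEEEproof}

\section{Examples and bounds for finite state channels}\label{ex}

For every binary channel with memory, Theorem \ref{main} gives $4^n(n+\log(1/\epsilon))^{O(1)}$ operations. Thus a polynomial number of digits of $C_n$ costs only a polynomial in $n$ times the size of the table. The bound stays nearly linear for binary inputs with three or four outputs, as in erasure channels with memory. For binary inputs with eight outputs, $\Delta=1/32$.

For a finite state channel with state set $\mathcal S$, let $I_s(r)$ be the directed information when the initial state is $s$. By \cite{PWG}, the feedback capacity lies between $\underline C_n-\frac1n\log|\mathcal S|$ and $\overline C_n+\frac1n\log|\mathcal S|$, where
\[
\underline C_n=\frac1n\max_r\min_sI_s(r),\qquad\overline C_n=\frac1n\max_r\max_sI_s(r).
\]
The examples in \cite{NP} replace $\underline C_n$ by a weaker bound, because of the inner minimum. Our method computes it as well.

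\begin{corollary}
For fixed $a$, $b$ and $|\mathcal S|$, the numbers $\underline C_n$ and $\overline C_n$ can be computed within $\epsilon$, with probability at least $1-\epsilon/N$, in $N^{1+\Delta}\log^{O(1)}(N/\epsilon)$ operations.
\end{corollary}
\begin{IEEEproof}
The forward recursion on the state produces the $|\mathcal S|$ tables in $O(N)$ operations. For $\overline C_n$, apply Theorem \ref{main} to each table. Each $I_s$ is concave, so the minimax theorem gives $n\underline C_n=\min_\kappa\Psi(\kappa)$, where $\kappa$ ranges over PMFs on $\mathcal S$ and $\Psi(\kappa)=\max_r\sum_s\kappa_sI_s(r)$. Evaluating $\Psi$ is a tree program with one family of $q$-leaves and partial sums for each $s$. This multiplies the port dimensions by a constant.

The function $\Psi$ and its partial minima are convex and $O(n)$-Lipschitz. For such a function of one variable, with values known within $\epsilon'$, $m$ steps of ternary search find the minimum within $O(m\epsilon'+n(2/3)^m)$. Indeed, by convexity, each discarded third raises the minimum by at most $2\epsilon'$. Nesting $|\mathcal S|-1$ searches requires $\log^{O(1)}(N/\epsilon)$ evaluations, each to accuracy $\epsilon/\log^{O(1)}(N/\epsilon)$. Lemma \ref{run} and a union bound complete the proof.
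\end{IEEEproof}

\section{Conclusions}

For fixed alphabets with $|\mathcal Y|\le|\mathcal X|^2$ and output feedback with a fixed delay, the directed information can be maximized to high accuracy in a number of real operations that is nearly linear in the channel table. For all other fixed alphabets, the exponent is at most $25/24$. We do not know whether it can be reduced to $1$ there.

We have not analyzed finite precision or implemented the algorithm, and its logarithmic factors would have to be much smaller for practical use. We also do not treat feedback that is a noninjective function of the output, which the algorithm of \cite{NP} does cover.

\appendices

\section{Feedback with a fixed delay}\label{delay}

Theorem \ref{main} also holds for the maximum over $r(x^n\|y^{n-d})$, for every fixed $d\ge1$. Define a channel of length $n+d-1$ whose first $d-1$ outputs equal a fixed letter, and whose later outputs are $\tilde y_i=y_{i-d+1}$. It ignores the inputs after time $n$. Its table equals $p(y^n\|x^n)$ on output words with the prescribed prefix, and is zero elsewhere.

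With delay one on the new channel, $x_i$ may depend on exactly $x^{i-1}$ and $y^{i-d}$. The two problems therefore allow the same joint laws of $(X^n,Y^n)$. In both, the directed information is $\mathbb E\log\big(p(Y^n\|X^n)/q(Y^n)\big)$. It suffices to apply Theorem \ref{main} with accuracy $\epsilon/d$ to the new table, which has $(ab)^{d-1}N$ entries.

\section{Proof of Lemma \ref{lazy}}\label{lazyproof}

Each correction is a block BFGS update (see \cite{GGR}) on a subspace found by randomized power iteration (see \cite{HMT}). We first describe one correction, and then show that errors do not accumulate.

\emph{One correction.} We keep a factor $A$ with $\bar\M=AA^T$, together with $A^{-1}$. At inspection $i$, put $\M'=A^{-1}\M A^{-T}$, $W=\M'-I$ and $R=R_i$. If $R$ is at least the order of $\M$, set $\bar\M=\M$ and factor it again.

Otherwise, draw a standard Gaussian matrix $\Omega$ with $R$ columns. Let the columns of $V$ be an orthonormal basis of the range of $W^{L^3}\Omega$, and let $\Pi=VV^T$. Choose a square matrix $C$ with $CC^T=(V^T\M'V)^{-1}$, and replace $A$ by
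\[
A\,(I-\Pi+\M'VCV^T).
\]
This changes $A$, $A^{-1}$ and $\bar\M$ by rank $O(R)$ and has the stated cost. In the old coordinates, the new approximation is
\[
\bar\M'=I-\Pi+\M'V(V^T\M'V)^{-1}V^T\M'.
\]
The matrix $\bar\M'\M'^{-1}$ fixes the range of $\M'V$. On the complementary subspace $\ker V^T$, it acts as $(I-\Pi)\M'^{-1}$. Its eigenvalues are therefore $1$ and those of the compression of $\M'^{-1}$ to $\ker V^T$.

Suppose that $\|W\|\le1/L$ and that at most $R$ eigenvalues of $W$ exceed $\varepsilon$ in absolute value. In an eigenbasis of $W$, split $\Omega$ into a square block $\Omega_1$, for the $R$ eigenvalues of largest absolute value, and the remaining block $\Omega_2$. The distance of each column of $\Omega_1$ from the span of the others is the absolute value of a standard Gaussian. Hence $\|\Omega_1^{-1}\|\,\|\Omega_2\|\le e^{O(L^2)}$, except with probability $e^{-L^2}$. This holds conditionally on the past, since $\Omega$ is drawn afresh.

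Let $x\in\ker V^T$ be a unit vector, and put $y=W^{L^3}x$. Then $\Omega_1^Ty_1=-\Omega_2^Ty_2$ and $\|y_2\|\le\varepsilon^{L^3}$, so $\|y\|\le e^{O(L^2)}\varepsilon^{L^3}$. By Jensen's inequality,
\[
\|Wx\|\le\|y\|^{1/L^3}\le(1+O(1/L))\varepsilon.
\]
Since $\M'^{-1}-I=-(I+W)^{-1}W$, all eigenvalues of $\bar\M'\M'^{-1}$ are within $(1+O(1/L))\varepsilon$ of $1$.

\emph{Accumulation of errors.} Let $\upsilon$ be the ordered vector of logarithms of the eigenvalues of $\bar\M^{-1}\M$. Between inspections, at almost every time, the entries of $\dot\upsilon$ are the diagonal entries of $\M^{-1/2}\dot\M\M^{-1/2}$ in a suitable orthonormal basis. So $\upsilon$ moves by at most $\zeta_0$ in Euclidean norm from one inspection to the next. By Cauchy's interlacing theorem, a correction does not increase the Euclidean distance of $\upsilon$ from any cube $\{\|\cdot\|_\infty\le t\}$.

Let $\varepsilon_i=\|\upsilon\|_\infty$ after correction $i$, with $\varepsilon_0=0$, and put $j=i-2^{\nu(i)}$. Just before correction $i$, the distance of $\upsilon$ from the cube of radius $\varepsilon_j$ is at most $2^{\nu(i)}\zeta_0$. Hence at most $R_i$ of its entries exceed $\varepsilon_j+\zeta_0/L$ in absolute value. As long as $\|W\|\le1/L$, the estimate for one correction gives
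\[
\varepsilon_i\le(1+O(1/L))(\varepsilon_j+\zeta_0/L).
\]
The chain $i\mapsto i-2^{\nu(i)}$ reaches $0$ in $O(L)$ steps, so $\varepsilon_i=O(\zeta_0)$. It follows that $\|\upsilon\|_\infty=O(\zeta_0)$ until the next inspection. Since $\zeta_0\le L^{-2}$, this also ensures $\|W\|\le1/L$ there, and the induction is complete.\hfill$\blacksquare$

\end{document}
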